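# A Short Drift Proof for Independently Normalized SGD in Generalized-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized smoothness allows the curvature of an objective to grow with its gradient norm. For such objectives, Yang, Tripp, Sun, Zou and Zhou proved that SGD, normalized by an independent sample, finds an $\epsilon$-stationary point from $\mathcal O(\epsilon^{-4})$ samples with probability at least $1/2$. Their proof treats the noise in two gradient regimes, partitions the iterations into two random sets, and combines averages of different powers of the gradient norm. In this work, we give a proof that needs none of these steps. We show that, until the target is reached, every iteration lowers the objective in expectation by at least a fixed amount. With the same algorithm, assumptions and iteration count, this gives success probability $8/9$ and a bound on the expected hitting time. The same viewpoint reduces the three cases of their deterministic Polyak–Łojasiewicz theorem to one integral.

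## 1 Introduction

The classical analysis of nonconvex stochastic gradient descent (SGD) is short: take expectations in the descent inequality and sum (Ghadimi & Lan, 2013). It requires a Lipschitz gradient, which many learning objectives lack. Zhang et al. (2020) therefore let the smoothness constant grow with the gradient norm, and showed that gradient clipping compensates for this growth.

Clipping a stochastic gradient by its own norm biases its direction. Yang et al. (2025) avoid the bias by computing the step size from a second, independent sample. Their main theorem gives the resulting method, IAN-SGD, an $\mathcal O(\epsilon^{-4})$ sample complexity with constant batch size, under noise that may grow with the gradient. A companion theorem treats the deterministic method AN-GD under a generalized Polyak–Łojasiewicz (PŁ) condition.

Both proofs are much longer than their smooth counterparts, mostly because they distinguish several regimes. This suggests two questions.

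- *Q1: Do the three convergence regimes of AN-GD follow from a single estimate?*
- *Q2: Can the IAN-SGD theorem be proved, with its exact constants, without separating large and small gradients in the noise estimate or in the sum over iterations?*

### 1.1 Our Contributions

Our main contribution is a positive answer to Q2. We prove that each IAN-SGD step from a point that is not $\epsilon$-stationary decreases the objective in expectation by at least $9\Lambda/T$. Here $T$ is the iteration count of Yang et al., and $\Lambda$ is their constant, which exceeds the initial optimality gap. The expected number of such steps is therefore at most $T/9$, and the theorem follows. The complete proof is in Appendices A, C and D, and it invokes no result from the optimization literature.

We also answer Q1, by bounding the hitting time of AN-GD by one integral (Appendix B). This part is not used in the proof of the main theorem.

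## 2 Related Work

**Generalized-Smoothness.** The $(L_0,L_1)$ condition is due to Zhang et al. (2020). Chen et al. (2023) introduced the exponent $\alpha$ and the method AN-GD. More recently, Liang & Luo (2026) obtained optimal bounds for normalized SGD with batch sizes depending on $\epsilon$, and Lobanov & Koloskova (2026) analyzed clipping under a strong growth condition. Those results concern other algorithms.

**Independent Sampling.** Vankov et al. (2024) use a second sample for variational inequalities, and Gaash et al. (2025) use one for convex objectives. To our knowledge, the only previous proof of the IAN-SGD theorem is that of Yang et al. (2025), which builds on the clipped SGD analysis of Zhang et al. (2020). We keep their conditioning on the normalizing sample and their elementary estimates of the step size, and we rederive these below. Table 1 lists what changes.

| Task | Yang et al. (2025) | This work |
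|---|---|---|
| Control the noise | Auxiliary lemma with two gradient regimes and three chains of estimates | One use of $2xy\le x^2+y^2$ |
| Measure progress per step | Minimum of two powers of the gradient norm, less an error term | The constant $9\Lambda/T$ |
| Combine the steps | Random partition of the iterations and two rounds of Jensen's inequality | One telescoping sum |
| Resulting success probability | $1/2$ | $8/9$ |

*Table 1: The two proofs of the IAN-SGD theorem.*

**Drift and Hitting Times.** Our final summation is the standard proof of the additive drift theorem (He & Yao, 2001). The integral in Theorem 1 is the deterministic form of variable drift (Mitavskiy et al., 2009; Johannsen, 2010); see Lengler (2017) for a survey. Expected hitting times are an established complexity measure in optimization (Cartis & Scheinberg, 2018; Blanchet et al., 2019). Closest in method, Berahas et al. (2026, Sections 4.6–4.7) bound them for fixed-step SGD with a Lipschitz gradient. Under generalized smoothness, Faw et al. (2023) and Li et al. (2023) use stopping times for a different purpose, namely to control large gradients. Yang et al. themselves stop at the target in their deterministic proof, but not in their stochastic one.

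## 3 Notations

We write $\|\cdot\|$ for the Euclidean norm and set $0^0=1$. The objective is $f$ in the deterministic setting and $F(w)=\mathbb E_\xi[f_\xi(w)]$ in the stochastic setting, with infima $f^*$ and $F^*$. The starting point $w_0$ is fixed. In either setting, $\Delta_t$ is the objective value at $w_t$ minus the infimum. The horizon $T$ is a positive integer.

## 4 Generalized-Smooth Nonconvex Optimization

Assumptions 1–4 below are those of Yang et al. (2025).

**Assumption 1 (Generalized-smooth).** The objective $f:\mathbf R^d\to\mathbf R$ is differentiable and bounded below. For some $L_0,L_1>0$, some $\alpha\in[0,1]$, and all $w,w'$,
$$
\|\nabla f(w')-\nabla f(w)\|\le \ell(w)\,\|w'-w\|,\qquad \ell(w):=L_0+L_1\|\nabla f(w)\|^\alpha .
$$

Smoothness enters only through the usual descent inequality, proved in Appendix A.

**Lemma 1.** *Under Assumption 1, for all $w,v\in\mathbf R^d$,*
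$$
f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac12\ell(w)\|v\|^2 .
$$

Throughout, the normalization power satisfies $\beta\in[\alpha,1]$. Yang et al. state this range in their first theorem and use it in the proofs of both.

## 5 Hitting Time for Deterministic Generalized-Smooth Optimization

**Assumption 2 (Generalized PŁ geometry).** For some $\mu>0$, some $\rho\in(0,2]$, and all $w$, we have $\|\nabla f(w)\|^\rho\ge 2\mu(f(w)-f^*)$.

Adaptively normalized gradient descent is the iteration
$$
\text{(AN-GD)}\qquad w_{t+1}=w_t-\gamma\,\frac{\nabla f(w_t)}{\|\nabla f(w_t)\|^{\beta}} .
$$
As in the proof of Yang et al., we count iterations up to the first time that $\Delta_t\le\epsilon$. The following theorem is proved in Appendix B.

**Theorem 1 (Convergence of AN-GD).** *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le\min\{1,1/(2\mu)\}$, and $\Delta_0>\epsilon$. Put*
$$
K=8(L_0+L_1)+1,\qquad \gamma=\frac{(2\mu\epsilon)^{\beta/\rho}}{K},\qquad \theta=\frac{2-\beta}{\rho}.
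$$
*Then AN-GD reaches $\Delta_t\le\epsilon$ within $T$ iterations whenever*
$$
T\ \ge\ \frac{2}{\gamma(2\mu)^\theta}\int_\epsilon^{\Delta_0}s^{-\theta}\,ds. \tag{1}
$$
*In particular:*

- *If $\beta<2-\rho$, it suffices that $T\ge \dfrac{2\rho K}{(2-\beta-\rho)(2\mu)^{2/\rho}\,\epsilon^{(2-\rho)/\rho}}$.*
- *If $\beta=2-\rho$, it suffices that $T\ge \dfrac{K}{\mu(2\mu\epsilon)^{\beta/\rho}}\log\dfrac{\Delta_0}{\epsilon}$.*
- *If $\beta>2-\rho$ and $\Delta_{T_0}\le B\gamma^{\rho/(\rho+\beta-2)}$ for a constant $B$, then $\Big\lceil \dfrac{2B^{1-\theta}}{(1-\theta)(2\mu)^\theta}\Big\rceil$ iterations after $T_0$ suffice.*

The first two counts are at most one quarter and one half, respectively, of those in Yang et al. (2025, Theorem 1). The third is independent of $\epsilon$, whereas theirs is of order $\log(1/\epsilon)$.

## 6 Uniform Drift for Stochastic Generalized-Smooth Optimization

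### 6.1 The IAN-SGD Algorithm

At iteration $t$, draw samples $\xi_t$ and $\xi_t'$, independent of each other and of the past, and set
$$
\text{(IAN-SGD)}\qquad w_{t+1}=w_t-\gamma\,\frac{\nabla f_{\xi_t}(w_t)}{h_t^\beta},\qquad h_t=\max\big\{1,\ \Gamma\big(A\|\nabla f_{\xi'_t}(w_t)\|+\delta\big)\big\}.
$$
When $\beta=0$, we read $h_t^\beta=1$, and $\Gamma$ is not needed.

### 6.2 Convergence Analysis of IAN-SGD

**Assumption 3 (Unbiased stochastic gradient).** For every $w$, $\mathbb E_\xi[\nabla f_\xi(w)]=\nabla F(w)$.

**Assumption 4 (Affine noise).** For some $\tau_1\in[0,1)$, some $\tau_2>0$, and every $w$,
$$
\|\nabla f_\xi(w)-\nabla F(w)\|\le\tau_1\|\nabla F(w)\|+\tau_2\quad\text{almost surely}.
$$

We abbreviate
$$
\kappa=1+2\tau_1^2,\qquad a=\frac{2+2\tau_1}{1-\tau_1},\qquad b=\frac{2\tau_2}{1-\tau_1},\qquad \Lambda=\Delta_0+\tfrac12(L_0+L_1)(1+4\tau_2^2)^2 .
$$
In this notation, the parameters chosen by Yang et al. are
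$$
\begin{gathered}
\gamma=\min\Big\{\frac1{4\kappa L_0},\ \frac1{4\kappa L_1},\ \frac1{\sqrt T},\ \frac1{8\kappa L_1b^\beta}\Big\},\\
A=\frac1{1-\tau_1},\qquad \delta=\frac{\tau_2}{1-\tau_1},\qquad \Gamma=(4\kappa L_1\gamma)^{1/\beta},
\end{gathered}\tag{2}
$$
and their requirement on the horizon, for a target $\epsilon>0$, is
$$
T\ \ge\ \Lambda\max\Big\{\frac{256\Lambda}{\epsilon^4},\ \ \frac{64\kappa L_1a^\beta}{\epsilon^{2-\beta}},\ \ \kappa\,\frac{64(L_0+L_1)+128L_1b^\beta}{\epsilon^2}\Big\}. \tag{3}
$$

The analysis rests on a one-step estimate, proved in Appendix C.

**Lemma 2 (Uniform drift).** *Suppose $F$ satisfies Assumption 1, and Assumptions 3 and 4 and conditions (2) and (3) hold. If $\|\nabla F(w)\|>\epsilon$, then one IAN-SGD step from $w$ gives a point $w^+$ with*
$$
\mathbb E[F(w^+)]\le F(w)-\frac{9\Lambda}{T}.
$$

Continue the iteration beyond time $T$ with the same parameters, and define the hitting time
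$$
N=\inf\{t\ge0:\|\nabla F(w_t)\|\le\epsilon\}.
$$
Summing Lemma 2 up to time $N$ gives the main theorem; see Appendix D.

**Theorem 2 (Convergence of IAN-SGD).** *Suppose $F$ satisfies Assumption 1, and Assumptions 3 and 4 hold. Let $\epsilon>0$, let $T$ satisfy (3), and run IAN-SGD with the parameters (2). Then*
$$
\mathbb E[N]\le\frac{\Delta_0}{9\Lambda}\,T
\qquad\text{and}\qquad
\Pr\Big(\min_{0\le t<T}\|\nabla F(w_t)\|\le\epsilon\Big)\ge\frac89 .
$$

**Remark 1.** This contains Theorem 2 of Yang et al. (2025), which asserts probability $1/2$ under the same hypotheses. Each iteration uses two samples, so the sample complexity is $\mathcal O(\epsilon^{-4})$.

#### 6.2.1 Proof outline and novelty

Write $G=\|\nabla F(w)\|$, and let $\eta=\gamma/h^\beta$ be the effective step size. Conditionally on the normalizing sample, the update is an ordinary SGD step. It gains $\eta G^2$ at first order and loses at most $\frac12\eta^2\ell(w)(\kappa G^2+2\tau_2^2)$ at second order.

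The first obstacle is the product $\tau_2^2G^\alpha$ of the noise level and the unbounded part of the curvature. Yang et al. control it through the clipping rule, in two gradient regimes. We separate the two factors, for all $G\ge0$ at once:
$$
2\tau_2^2G^\alpha\le 2\tau_2^2(1+G)\le 2\tau_2^2+\tau_2^4+G^2. \tag{4}
$$
The term $G^2$ is absorbed by the first-order gain, and the constant is covered by $\Lambda$.

The second obstacle is that $\eta G^2$ behaves like $G^2$ on some steps and like $G^{2-\beta}$ on others. Averaging gradient norms then leads to a partition of the iterations that depends on the random trajectory. We never form such averages. Since the right side of (3) decreases in $\epsilon$, condition (3) also holds with any $G>\epsilon$ in place of $\epsilon$. In that form it gives $\eta G^2\ge16\Lambda/T$, whether or not the step is clipped.

## 7 Conclusion

The convergence theorem for IAN-SGD follows from one fact: outside the set of $\epsilon$-stationary points, the objective has a uniform negative drift. Proving this takes only the descent inequality, the definition of the step size, and inequality (4). It would be interesting to know whether an equally short argument applies when the normalizing sample satisfies only a moment bound.

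## Appendix A: Proof of Lemma 1

Assumption 1 makes $\nabla f$ continuous, and it gives
$$
f(w+v)-f(w)-\langle\nabla f(w),v\rangle=\int_0^1\langle\nabla f(w+sv)-\nabla f(w),v\rangle\,ds\le\int_0^1 s\,\ell(w)\|v\|^2\,ds=\tfrac12\ell(w)\|v\|^2 .\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 1

Suppose that $\Delta_0,\dots,\Delta_T$ all exceed $\epsilon$. Fix $t<T$, and put $G=\|\nabla f(w_t)\|$ and $r=(2\mu\epsilon)^{1/\rho}\le1$. Assumption 2 gives $G>r$. The effective step size $\eta=\gamma G^{-\beta}=(r/G)^\beta/K$ therefore satisfies $\eta\le1/K$ and, since $\beta\ge\alpha$, also $\eta G^\alpha\le r^\alpha/K\le1/K$. Hence $\eta\,\ell(w_t)\le1$. By Lemma 1 and Assumption 2,
$$
\Delta_t-\Delta_{t+1}\ge\tfrac12\eta G^2=\tfrac12\gamma G^{2-\beta}\ge c\,\Delta_t^\theta,\qquad c:=\tfrac12\gamma(2\mu)^\theta .
$$
Since $s^{-\theta}$ is decreasing,
$$
cT\le\sum_{t<T}(\Delta_t-\Delta_{t+1})\Delta_t^{-\theta}\le\int_{\Delta_T}^{\Delta_0}s^{-\theta}\,ds<\int_\epsilon^{\Delta_0}s^{-\theta}\,ds,
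$$
which contradicts (1).

The integral in (1) is at most $\epsilon^{1-\theta}/(\theta-1)$ if $\theta>1$, and it equals $\log(\Delta_0/\epsilon)$ if $\theta=1$. Substituting $\gamma$ gives the first two counts. If $\theta<1$ and the target has not been reached by time $T_0$, apply (1) with starting point $w_{T_0}$. The integral is then at most $\Delta_{T_0}^{1-\theta}/(1-\theta)\le B^{1-\theta}\gamma/(1-\theta)$, which gives the third count. $\blacksquare$

## Appendix C: Proof of Lemma 2

Put $G=\|\nabla F(w)\|>\epsilon$, $\ell=L_0+L_1G^\alpha$, $g=\nabla f_\xi(w)$ and $U=A\|\nabla f_{\xi'}(w)\|+\delta$. By (2), the update is $w^+=w-\eta g$, where
$$
\frac1\eta=\max\big\{4\kappa L_0,\ \ 4\kappa L_1,\ \ \sqrt T,\ \ 8\kappa L_1b^\beta,\ \ 4\kappa L_1U^\beta\big\}. \tag{5}
$$
Assumption 4 gives $(1-\tau_1)G-\tau_2\le\|\nabla f_{\xi'}(w)\|\le(1+\tau_1)G+\tau_2$ almost surely, so
$$
G\le U\le\tfrac12aG+b\le\max\{aG,\,2b\}. \tag{6}
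$$

**The step is not too long.** Since $\alpha\le\beta$ and $G\le U$, we have $G^\alpha\le\max\{1,U^\beta\}$. By (5), each of $\eta\kappa L_0$, $\eta\kappa L_1G^\alpha$ and $\eta L_1$ is at most $1/4$. Thus
$$
\eta(\kappa\ell+L_1)\le\frac34,\qquad\text{and (5) also gives}\qquad\eta^2\le\frac1T. \tag{7}
$$

**The step is not too short.** Since $G>\epsilon$, condition (3) holds with $G$ in place of $\epsilon$. Its three parts rearrange to
$$
\frac{TG^2}{16\Lambda}\ \ge\ \max\big\{\sqrt T,\ \ 4\kappa L_1(aG)^\beta,\ \ 4\kappa(L_0+L_1)+8\kappa L_1b^\beta\big\}.
$$
The right side dominates every entry in (5), because $U^\beta\le\max\{(aG)^\beta,2b^\beta\}$ by (6). Thus
$$
\eta G^2\ge\frac{16\Lambda}{T}. \tag{8}
$$

**Descent.** Assumptions 3 and 4 give
$$
\mathbb E\|g\|^2=G^2+\mathbb E\|g-\nabla F(w)\|^2\le G^2+(\tau_1G+\tau_2)^2\le\kappa G^2+2\tau_2^2 .
$$
By (4) and the definition of $\Lambda$,
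$$
2\tau_2^2\,\ell\le L_1G^2+(L_0+L_1)(2\tau_2^2+\tau_2^4)\le L_1G^2+2\Lambda .
$$
The step size $\eta$ depends only on $\xi'$, which is independent of $g$. Applying Lemma 1 with the last two bounds, then (7), then (8), we obtain
$$
\mathbb E[F(w^+)\mid\xi']-F(w)\ \le\ -\eta G^2+\frac{\eta^2}{2}\Big((\kappa\ell+L_1)G^2+2\Lambda\Big)\ \le\ -\frac58\eta G^2+\frac\Lambda T\ \le\ -\frac{9\Lambda}{T}.
$$
Averaging over $\xi'$ completes the proof. $\blacksquare$

## Appendix D: Proof of Theorem 2

Let $u_t=\mathbb E[\Delta_t\mathbf 1_{\{N>t\}}]\ge0$, so that $u_0\le\Delta_0$. The event $\{N>t\}$ is determined by $w_0,\dots,w_t$, and on this event Lemma 2 applies at $w_t$. Hence
$$
u_{t+1}\le\mathbb E[\Delta_{t+1}\mathbf 1_{\{N>t\}}]\le u_t-\frac{9\Lambda}{T}\Pr(N>t).
$$
In particular, every $u_t$ is finite. Summing over $t$ gives
$$
\mathbb E[N]=\sum_{t\ge0}\Pr(N>t)\le\frac{\Delta_0}{9\Lambda}\,T .
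$$
Since $\Delta_0\le\Lambda$, Markov's inequality yields $\Pr(N\ge T)\le1/9$. $\blacksquare$
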